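# Local Minima of the Robust Projected Bellman Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *mean squared robust projected Bellman error* (MSRPBE), a nonconvex loss introduced by Roy, Xu and Pokutta for reinforcement learning under model mismatch. Gradient methods for this loss come with local guarantees only, and we ask when local minima are global. For linear architectures the answer depends on the shape of the confidence regions. If the regions are homothetic and a standard matrix is nonsingular, the loss has an exact convex relaxation and no spurious strict local minimum, for any radii, discount factor and sampling distribution. A gradient temporal difference algorithm then reaches the global minimum. Conversely, any two convex sets that are not homothetic can create spurious minima, even on-policy and with a representable value function. For on-policy sampling with discount factor $\vartheta$ and $\chi^2$-radius $\kappa$, we also find a sharp threshold. The loss has a unique local minimum if $\vartheta^2(1+\kappa^2)\le 1$. Otherwise two shapes suffice to make it NP-hard to minimize.

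## 1 Introduction

An agent trained in a simulator is usually deployed under slightly different dynamics. Robust Markov Decision Processes (MDPs) [2, 3] account for this by letting nature perturb the transition probabilities. Roy, Xu and Pokutta [1] gave a model-free version of this framework. The simulator probabilities are unknown, and at each state nature adds a perturbation from a known *confidence region*.

For large state spaces, [1] proposes to minimize the MSRPBE by stochastic gradient descent. The nominal version of this loss is a convex quadratic for linear architectures. The robust version is not convex, and the guarantee stated in [1] is convergence to a local minimum. To keep the updates cheap, that part of [1] also assumes that all states share one confidence region.

This suggests a question: *for which families of confidence regions are the local minima of the MSRPBE global?* We show that the assumption made for speed is close to the exact answer. The size of the regions may vary arbitrarily from state to state, provided that their shape does not.

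**Contribution.** Our results are as follows.

1. For homothetic regions we prove that the MSRPBE has an exact convex relaxation, and that the sign of one scalar decides whether a stationary point is a global minimum (Theorem 3.3). We give a gradient algorithm with excess loss $O(N^{-1/2})$ after $N$ samples, and one with loss $O(N^{-1})$ when the minimum is zero (Theorem 3.6). This covers norm balls with state-dependent radii and contamination sets. If the regions are identical and the architecture has a bias parameter, the local minima give exactly the nominal policies (Proposition 3.1).

2. We prove that homothety is necessary. Every pair of non-homothetic convex sets produces a spurious local minimum in some on-policy instance with a representable value function (Theorem 4.2). One additional feature per shape removes all such minima (Theorem 4.3).

3. For on-policy sampling we determine the size at which shape begins to matter (Theorems 5.1 and 5.2). If $\vartheta^2(1+\kappa^2)\le1$, the only local minimum is a zero of the loss. For every larger $\kappa$, two shapes give exponentially many spurious minima and NP-hardness. With more shapes, it is NP-hard even to decide whether the robust projected Bellman equation has a solution.

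**Related Work.** The closest work after [1] is that of Wang and Zou [6]. They analyze robust gradient temporal difference learning for contamination sets and prove convergence to stationary points of a smoothed loss. Stationarity is also the guarantee recorded for this approach in the recent comparison of Mandal, Murthy and Srikant [8], whose own method uses frozen targets instead of minimizing the MSRPBE. Global results for the robust projected Bellman equation rely on contraction, obtained from a pointwise bound on the perturbed probabilities [1, 4, 5] or from a small radius [7]. Our results for homothetic regions need no contraction. Lee and Yang [13] study stationary points of the unprojected Bellman residual in nominal control.

Several of our tools are borrowed. The view of robustness as regularization is developed in [11], and Kumar et al. [12] observed that norm balls perturb the transition matrix by a term of rank one. Our relaxation is in the spirit of hidden convexity in quadratic programming [17]. The algorithm uses the saddle point view of GTD2 [9, 14] and iterate averaging [15, 16]. Lemma 4.1 is related to the classical fact that convex bodies with homothetic planar projections are homothetic [21]. The reductions build on the hardness of norm maximization [19] and of absolute value equations [18]. They use growing features, as in classical divergence examples [10].

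## 2 Preliminaries

We fix a policy $\pi$ in an MDP with $n$ states, cost vector $c$ and discount factor $\vartheta\in(0,1)$. The simulator has transition matrix $P$, with rows $p_i$ in the simplex $\Delta_n$. The support function of a set $K$ is $\sigma_K(v)=\max_{x\in K}x^\top v$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$.

**Definition 2.1 (Confidence regions).** The *confidence region* of state $i$ is a compact convex set $U_i\subset\{x\in\mathbb R^n:\mathbf 1^\top x=0\}$ that contains $0$. The regions are *proper* if $p_i+U_i\subseteq\Delta_n$ for every $i$.

We allow improper regions because the proxy regions of [1] omit the simplex constraints. The robust Bellman operator is
$$(Tv)(i)=c(i)+\vartheta p_i^\top v+\vartheta\sigma_{U_i}(v).$$
For proper regions, its unique fixed point is the robust value function $v_\pi$ [2, 3].

A linear architecture is an $n\times d$ matrix $\Phi$ of rank $d$ with rows $\phi(i)^\top$. States are sampled from a positive distribution $\xi$, and $\Xi=\operatorname{diag}(\xi)$. An instance is *on-policy* if $P$ is irreducible and $\xi$ is its stationary distribution. Let $\Pi$ be the orthogonal projection onto the column span of $\Phi$ for the inner product $\langle v,v'\rangle_\xi=v^\top\Xi v'$. Put
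$$C=\Phi^\top\Xi\Phi,\qquad |y|_*^2=y^\top C^{-1}y,\qquad h(\theta)=\Phi^\top\Xi(T\Phi\theta-\Phi\theta),\qquad w(\theta)=C^{-1}h(\theta).$$
The MSRPBE is
$$f(\theta)=\|\Phi\theta-\Pi T\Phi\theta\|_\xi^2=|h(\theta)|_*^2 .$$
Its zeros are the solutions of the *robust projected Bellman equation*. The vector $w(\theta)$ is the one that the gradient algorithms of [1] track on their fast time scale.

The loss depends on the regions only through the sets $\Phi^\top U_i\subset\mathbb R^d$, so we define shapes in feature space.

**Definition 2.2 (Shapes).** An instance has *$k$ shapes* if each $\Phi^\top U_i$ is a nonnegative multiple of one of $k$ fixed sets. It is *homothetic* if $\Phi^\top U_i=y_i+r_iK$ for vectors $y_i$, radii $r_i\ge0$ and one compact convex set $K\ni0$.

**Definition 2.3 (Trap).** A *trap* is a nonempty bounded open set $O\subset\mathbb R^d$ with
$$\inf_{\mathbb R^d}f<\inf_O f<\min_{\partial O}f .$$

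Every trap contains a non-global local minimum. Every strict non-global local minimum lies in a trap.

**Lemma 2.4.** *For any $v,v'$ there is a matrix $Q$ with rows $q_i\in p_i+U_i$ such that $Tv-Tv'=\vartheta Q(v-v')$.*

*Proof.* Let $x,x'\in U_i$ attain $\sigma_{U_i}(v)$ and $\sigma_{U_i}(v')$. The difference $\sigma_{U_i}(v)-\sigma_{U_i}(v')$ lies between $x'^\top(v-v')$ and $x^\top(v-v')$. It therefore equals $x''^\top(v-v')$ for some $x''$ on the segment from $x$ to $x'$. ∎

## 3 Confidence regions of one shape

### 3.1 A common region

We begin with the setting of [1, Section 4.2], where every state-action pair has the same region $U$. For a smooth nonlinear architecture the loss is $\|\Pi_\theta(Tv_\theta-v_\theta)\|_\xi^2$, where $\Pi_\theta$ projects onto the tangent space at $\theta$. Taking $U=\{0\}$ gives the nominal loss MSPBE.

**Proposition 3.1.** *Suppose that all regions equal $U$ and that the architecture has a bias parameter, so that $v_{\theta,\beta}=v_\theta+\beta\mathbf 1$. Then*
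$$\operatorname{MSRPBE}(\theta,\beta)=\operatorname{MSPBE}\Big(\theta,\ \beta-\frac{\vartheta}{1-\vartheta}\,\sigma_U(v_\theta)\Big).$$
*The local minima of the two losses are in bijection, and corresponding minima have the same greedy policies.*

*Proof.* Neither the tangent space nor $\sigma_U(v_{\theta,\beta})$ depends on $\beta$. Moreover,
$$Tv_{\theta,\beta}-v_{\theta,\beta}=c+\vartheta Pv_\theta-v_\theta-\big((1-\vartheta)\beta-\vartheta\sigma_U(v_\theta)\big)\mathbf 1,$$
which gives the identity. The change of variables is a homeomorphism that shifts the value function by a constant. This shift and the term $\vartheta\sigma_U(v)$ affect all actions equally. ∎

This observation is elementary, and its tabular form may be folklore. The same computation applies to the linear critic with the integral probability metric penalty of [7], which is equal at all states and ignores the bias weight. To influence the policy, the regions must therefore vary. The simplest way is to vary their radii.

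### 3.2 Homothetic regions

For a homothetic instance write $\sigma=\sigma_K$. Then
$$h(\theta)=b-A\theta+\sigma(\theta)u, \tag{1}$$
where
$$b=\Phi^\top\Xi c,\qquad u=\vartheta\,\Phi^\top\Xi r,\qquad A=\sum_i\xi_i\,\phi(i)\big(\phi(i)-\vartheta\Phi^\top p_i-\vartheta y_i\big)^\top .$$
For the rest of Section 3 we assume that $A$ is nonsingular. When all $y_i=0$, this is the usual assumption for nominal gradient methods [9], and it holds automatically on-policy [10]. Define
$$\zeta=A^{-1}u,\qquad G(\theta,\tau)=b-A\theta+\tau u .$$

The following lemma shows that nothing is lost by relaxing $\tau=\sigma(\theta)$ to an inequality.

**Lemma 3.2.** *The range of $h$ is the convex set $\{G(\theta,\tau):\tau\ge\sigma(\theta)\}$.*

*Proof.* One inclusion is clear. For the other, let $\tau\ge\sigma(\theta)$. The continuous function $s\mapsto\sigma(\theta-s\zeta)-(\tau-s)$ is nonpositive at $s=0$. It is nonnegative at $s=\tau$, because $\sigma\ge0$. At a root $s\in[0,\tau]$ we have
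$$h(\theta-s\zeta)=G(\theta-s\zeta,\tau-s)=G(\theta,\tau).\qquad∎$$

We call $\theta$ *stationary* if $(A-u\mu^\top)^\top w(\theta)=0$ for some subgradient $\mu\in\partial\sigma(\theta)$. Where $\sigma$ is differentiable, this says that $\nabla f(\theta)=0$.

**Theorem 3.3.** *For every homothetic instance with $A$ nonsingular, the following hold.*

1. *The infimum of $f$ equals the value of the convex program $\inf\{|G(\theta,\tau)|_*^2:\tau\ge\sigma(\theta)\}$.*
2. *A stationary point $\theta$ is a global minimum if and only if $u^\top w(\theta)\ge0$.*
3. *The loss has no trap.*
4. *Every local minimum is global if $K$ is a centered ellipsoid with $\sigma(\zeta)\ne1$, or a polytope with $y^\top\zeta\neq1$ for each vertex $y$.*

*Proof.* Part 1 is Lemma 3.2. If $u=0$, then $f$ is a convex quadratic and the rest is immediate, so let $u\ne0$.

Decompose $h=h_\perp+g\,u/|u|_*$ orthogonally in the inner product of $|\cdot|_*$, so that $g=u^\top w/|u|_*$. By (1), the map $h_\perp$ is affine and invariant under translation along $\zeta$. The function $g$ is an affine function plus $|u|_*\sigma$, so it is convex, and
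$$g(\theta+s\zeta)=g(\theta)+|u|_*\big(\sigma(\theta+s\zeta)-\sigma(\theta)-s\big). \tag{2}$$
We have $f=|h_\perp|_*^2+g^2$. Consider the convex minorant
$$\bar f(\theta)=|h_\perp(\theta)|_*^2+g(\theta)_+^2=\min_{\tau\ge\sigma(\theta)}|G(\theta,\tau)|_*^2 .$$

For part 2, if $g(\theta)<0$, then part 1 gives $\inf f\le\bar f(\theta)<f(\theta)$. If $g(\theta)\ge0$, write $w=w(\theta)$. For every $\theta'$ and every $\mu\in\partial\sigma(\theta)$,
$$f(\theta')-f(\theta)\ \ge\ 2w^\top\big(h(\theta')-h(\theta)\big)\ \ge\ -2w^\top(A-u\mu^\top)(\theta'-\theta).$$
The first inequality is convexity of $|\cdot|_*^2$. The second uses convexity of $\sigma$ and $u^\top w\ge0$. At a stationary point, the right side vanishes for a suitable $\mu$.

Now let $\theta$ be a local minimum that is not global, and choose $\theta'$ with $f(\theta')<f(\theta)$. Suppose that $g(\theta)\ge0$. Then $\bar f(\theta')<\bar f(\theta)=f(\theta)$, so $\bar f$ decreases at a linear rate as we leave $\theta$ towards $\theta'$. Since $g$ is Lipschitz, the difference $f-\bar f=(-g)_+^2$ grows at most quadratically. This contradicts local minimality.

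Hence $g(\theta)<0$. As $h_\perp$ is constant along $\zeta$, the convex function $s\mapsto g(\theta+s\zeta)$ has a local maximum at $0$. It is therefore constant near $0$. By (2), for all small $|s|$,
$$f(\theta+s\zeta)=f(\theta)\qquad\text{and}\qquad\sigma(\theta+s\zeta)=\sigma(\theta)+s. \tag{3}$$

For part 3, suppose that $O$ is a trap. The minimizers of $f$ over $\bar O$ form a compact subset of $O$, and each is a non-global local minimum. One that maximizes $\zeta^\top\theta$ contradicts (3).

For part 4, an ellipsoid has $\sigma(\theta)=|B\theta|$ for some matrix $B$. Squaring the second identity in (3) and comparing coefficients of $s^2$ gives $\sigma(\zeta)=1$. For a polytope, each slope of $s\mapsto\sigma(\theta+s\zeta)$ equals $y^\top\zeta$ for some vertex $y$. In both cases (3) contradicts the hypothesis. ∎

**Remark 3.4.** Contamination sets $U_i=\eta(\Delta_n-p_i)$ are homothetic. Fix $q\in\Delta_n$ and take $K=\Phi^\top(\Delta_n-q)$, $r_i=\eta$ and $y_i=\eta\Phi^\top(q-p_i)$. Parts 1–3 and the next subsection use only that $\sigma$ is convex, nonnegative and Lipschitz. They therefore also cover the log-sum-exp smoothing used in [6].

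### 3.3 A globally convergent gradient algorithm

The proof of [1, Theorem 4.6] uses Lipschitz continuity of $\nabla\sigma$, which fails at the origin unless $K$ is a point. The loss can also have stationary points that are not minima. We avoid both difficulties by running GTD2 on the relaxation.

As in [9], we receive independent transitions $(i,i')$ with $i\sim\xi$ and $i'\sim p_i$. With $\phi=\phi(i)$ and $\phi'=\phi(i')$, the $j$th transition gives the bounded unbiased estimates
$$A_j=\phi(\phi-\vartheta\phi'-\vartheta y_i)^\top,\qquad b_j=c(i)\phi,\qquad u_j=\vartheta r_i\phi,\qquad C_j=\phi\phi^\top .$$
For contamination sets, $y_i$ is replaced by its unbiased estimate $\eta(\Phi^\top q-\phi')$. All runs start at zero and take $N$ steps of length $\gamma=\gamma_0/\sqrt N$. Constants in $O(\cdot)$ may depend on anything except $N$.

The direction $\zeta$ is estimated by nominal GTD2:
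$$\zeta_{j+1}=\zeta_j+\gamma A_j^\top\omega_j,\qquad \omega_{j+1}=\omega_j+\gamma(u_j-A_j\zeta_j-C_j\omega_j). \tag{4}$$
Let $\hat\zeta$ be the average of $\zeta_0,\dots,\zeta_{N-1}$. Let $\hat\theta_0$ be the corresponding average when $u_j$ is replaced by $b_j$. The next bound is standard.

**Lemma 3.5.** *Both $\mathbb E|\hat\zeta-\zeta|^2$ and $\mathbb E|\hat\theta_0-A^{-1}b|^2$ are $O(1/N)$.*

*Proof.* The error $e_j=(\zeta_j-\zeta,\omega_j)$ satisfies
$$e_{j+1}=e_j+\gamma(Je_j+\delta_j),\qquad J=\begin{pmatrix}0&A^\top\\-A&-C\end{pmatrix},$$
where $\delta_j$ is a martingale difference with conditional second moment $O(1+|e_j|^2)$. Since $e^\top Je\le0$ for all $e$,
$$1+\mathbb E|e_{j+1}|^2\le(1+O(\gamma^2))(1+\mathbb E|e_j|^2).$$
Thus $\mathbb E|e_j|^2=O(1)$ for $j\le N$. Summing the recursion gives
$$J\cdot\frac1N\sum_{j<N}e_j=\frac{e_N-e_0}{\gamma N}-\frac1N\sum_{j<N}\delta_j .$$
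The right side has second moment $O(1/N)$, and $J$ is nonsingular. The proof for $\hat\theta_0$ is the same. ∎

Fix $R>\sigma(0)$ and let $X=\{(\theta,\tau):\tau\ge\sigma(\theta),\ |\theta|^2+\tau^2\le R^2\}$. Let $W$ be a ball about the origin that contains $C^{-1}G(X)$. With $\Gamma$ denoting Euclidean projection, *lifted GTD2* starts from the projection of zero and iterates
$$\begin{aligned}(\theta_{j+1},\tau_{j+1})&=\Gamma_X\big(\theta_j+\gamma A_j^\top w_j,\ \tau_j-\gamma u_j^\top w_j\big),\\ w_{j+1}&=\Gamma_W\big(w_j+\gamma(b_j-A_j\theta_j+\tau_ju_j-C_jw_j)\big).\end{aligned}$$
Let $(\bar\theta,\bar\tau)\in X$ be the average iterate. As in Lemma 3.2, some $s\in[0,\bar\tau]$ satisfies $\sigma(\bar\theta-s\hat\zeta)=\bar\tau-s$. The output is $\hat\theta=\bar\theta-s\hat\zeta$.

**Theorem 3.6.** *Let $\theta^*$ be any point with $(\theta^*,\sigma(\theta^*))\in X$.*

1. *Lifted GTD2 satisfies $\mathbb Ef(\hat\theta)\le f(\theta^*)+O(N^{-1/2})$.*
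2. *Suppose that $f(\theta^*)=0$, and let $\hat\tau\in[0,R]$ minimize $|\sigma(\hat\theta_0+\tau\hat\zeta)-\tau|$. Then $\mathbb Ef(\hat\theta_0+\hat\tau\hat\zeta)=O(N^{-1})$.*

*Proof.* The iteration is projected stochastic descent–ascent on $w^\top G(\theta,\tau)-\frac12w^\top Cw$, whose maximum over $W$ is $\frac12|G(\theta,\tau)|_*^2$. For a convex–concave function on a product of compact convex sets, with bounded unbiased gradients and steps $\gamma_0/\sqrt N$, the averaged iterates have expected duality gap $O(N^{-1/2})$ [15, Section 3]. Hence
$$\mathbb E|G(\bar\theta,\bar\tau)|_*^2\le f(\theta^*)+O(N^{-1/2}).$$
The choice of $s$ gives $h(\hat\theta)=G(\bar\theta,\bar\tau)+sA(\hat\zeta-\zeta)$. Since $G$ is bounded on $X$ and $s\le R$, part 1 follows from Lemma 3.5.

For part 2, put $\tau^*=\sigma(\theta^*)\in[0,R]$, so that $\theta^*=A^{-1}b+\tau^*\zeta$. We have
$$h(\hat\theta_0+\hat\tau\hat\zeta)=(b-A\hat\theta_0)+\hat\tau(u-A\hat\zeta)+\big(\sigma(\hat\theta_0+\hat\tau\hat\zeta)-\hat\tau\big)u .$$
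The last coefficient is at most $|\sigma(\hat\theta_0+\tau^*\hat\zeta)-\sigma(\theta^*)|$ in absolute value. As $\sigma$ is Lipschitz, all three terms have second moment $O(1/N)$ by Lemma 3.5. ∎

**Run time analysis:** The sampled matrices have rank one, so a step takes $O(d)$ time plus one projection onto $X$. If $K$ is a Euclidean ball, this projection also takes $O(d)$ time. The final step is a one-dimensional search and uses no samples.

## 4 Confidence regions of several shapes

### 4.1 Any two shapes create a trap

Let $K_1,K_2\subset\mathbb R^d$ be compact convex sets that contain $0$, with support functions $\sigma_1,\sigma_2$. We call them *non-homothetic* if neither is a translate of a nonnegative multiple of the other. The following lemma shows that this can be detected on a single line.

**Lemma 4.1.** *If $K_1,K_2$ are non-homothetic, then some linear combination $\psi$ of $\sigma_1$ and $\sigma_2$ is neither convex nor concave on some affine line.*

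*Proof.* Consider $\psi_s=(1-s)\sigma_1-s\sigma_2$ for $s\in[0,1]$. The values of $s$ for which $\psi_s$ is convex form a closed set containing $0$. Those for which it is concave form a closed set containing $1$. The two sets are disjoint, because a linear $\psi_s$ would give $(1-s)K_1=y+sK_2$ for some $y$. By connectedness, some $\psi=\psi_s$ is neither convex nor concave on $\mathbb R^d$.

Suppose that $\psi$ is convex or concave on each line. It is Lipschitz and positively homogeneous, so $t\mapsto\psi(\theta+te)$ has limiting slopes $-\psi(-e)$ at $-\infty$ and $\psi(e)$ at $+\infty$. Put $\omega(e)=\psi(e)+\psi(-e)$. Then $\psi$ is convex on all lines of direction $e$ if $\omega(e)\ge0$, and concave on all of them if $\omega(e)\le0$.

In particular, $\omega(e)=0$ exactly when $\psi(\theta+te)=\psi(\theta)+t\psi(e)$ for all $\theta$ and $t$. The zeros of $\omega$ therefore form a linear subspace. Its complement is either connected or consists of two half-spaces exchanged by $e\mapsto-e$. Since $\omega$ is even and continuous, it does not change sign. So $\psi$ is convex or concave on $\mathbb R^d$, a contradiction. ∎

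**Theorem 4.2.** *Let $K_1,K_2$ be non-homothetic and let $\vartheta\in(0,1)$. There is an on-policy instance with proper regions such that:*

1. *the sets $\Phi^\top U_i$ are $rK_1$ and $rK_2$ at two states, for some $r>0$, and $\{0\}$ at all other states;*
2. *the robust value function $v_\pi$ lies in the span of $\Phi$;*
3. *the MSRPBE has a trap.*

*Proof.* We first construct a function with a trap, and then an instance that has this function as its loss.

*Step 1.* Take $\psi$ from Lemma 4.1, with line $\theta_0+te$ and $|e|=1$. Write $\varphi(t)=\psi(\theta_0+te)$. Say that a function has a *dip* if it is smaller at $t_2$ than at both $t_1$ and $t_3$, for some $t_1<t_2<t_3$.

Since $\varphi$ is not concave, it passes strictly below one of its chords. So $\varphi(t)-st$ has a dip for all $s$ in an open interval. Since $\varphi$ is not convex, $-\varphi(t)+s't$ has a dip for all $s'$ in an open interval. Choose $s$ and $s'$ distinct and nonzero. The two functions sum to $(s'-s)t$, so one of them is unbounded below.

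After possibly replacing $\psi$ by $-\psi$, we thus have a function $\chi(t)=\varphi(t)-st$ with $s\neq0$ that is unbounded below and has a dip $t_1<t_2<t_3$. Choose $t^*$ with $\chi(t^*)<\min_{[t_1,t_3]}\chi$. In the coordinates $\theta=\theta_0+te+z$ with $z\perp e$, define
$$F(\theta)=\big(\psi(\theta)-st-\chi(t^*)\big)^2+M^2|z|^2 .$$
Then $F$ vanishes at $\theta^*=\theta_0+t^*e$.

Let $O=\{t_1<t<t_3,\ |z|<\delta\}$. For small $\delta$, the expression in parentheses is positive on $\bar O$. On the faces $t=t_1$ and $t=t_3$ it exceeds its value at $\theta_0+t_2e$. Choose $M$ with $M^2\delta^2>F(\theta_0+t_2e)$. Then $O$ is a trap of $F$.

*Step 2.* Put $D=s\,ee^\top+M(I-ee^\top)$ and $C=D^2\succ0$. We have $F=H^\top C^{-1}H$, where
$$H(\theta)=D\big[(\psi(\theta)-st-\chi(t^*))e-Mz\big]=b-C\theta+\sigma_1(\theta)u_1+\sigma_2(\theta)u_2$$
for suitable vectors $b,u_1,u_2$. Choose $\varepsilon\in(0,1/8)$ so small that
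$$C'=C-2\varepsilon(u_1u_1^\top+u_2u_2^\top)\succ0 .$$
For a large number $B$, define the states and the distribution $\xi$ as follows.

- Four states have features $\pm u_1,\pm u_2$ and mass $\varepsilon$ each.
- A further $2d$ states have as features the columns of $\pm B\,C'^{1/2}$, with mass $1/(2B^2)$ each.
- One state has feature vector $0$ and the remaining mass.

Then $\Phi^\top\xi=0$ and $\Phi^\top\Xi\Phi=C$. Set $p_i=\xi$ for every $i$. The instance is on-policy, and $P\Phi=0$.

Let $r=1/(\vartheta\varepsilon)$. For $l=1,2$, give the state with feature $+u_l$ the proper region
$$\{q-\xi:\ q\in\Delta_n,\ \Phi^\top q\in rK_l\}.$$
Give every other state the region $\{0\}$. For large $B$, the convex hull of the features contains $rK_1$ and $rK_2$, so these are exactly the images of the two regions under $\Phi^\top$. It follows that $h-H$ is constant.

Finally, choose $c$ so that $T\Phi\theta^*=\Phi\theta^*$. Then $v_\pi=\Phi\theta^*$, and both $h$ and $H$ vanish at $\theta^*$. Hence $h=H$ and $f=F$. ∎

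### 4.2 Removing traps with additional features

Suppose that each $U_i$ equals $r_iU^{l(i)}$ for one of $k$ sets $U^1,\dots,U^k\subset\mathbb R^n$. Let $r^l\in\mathbb R^n$ have entry $r_i$ when $l(i)=l$, and $0$ otherwise. The vector $(I-\vartheta P)^{-1}r^l$ is the nominal value function for the cost $r^l$.

**Theorem 4.3.** *Let the regions be proper and let $\Phi^\top\Xi(I-\vartheta P)\Phi$ be nonsingular. If the span $S$ of $\Phi$ contains $(I-\vartheta P)^{-1}r^l$ for $l=1,\dots,k$, then $f$ has exactly one local minimum, and its value is zero.*

*Proof.* Let $v=\Phi\theta$, $v'=\Phi\theta'$ and $e=v-v'$. By Lemma 2.4, we have $h(\theta)-h(\theta')=-\Phi^\top\Xi y$, where
$$y=(I-\vartheta Q)e=(I-\vartheta P)e-\vartheta\sum_l\big(\sigma_{U^l}(v)-\sigma_{U^l}(v')\big)r^l .$$
Since $Q$ is stochastic, the first expression gives $\|y\|_\infty\ge(1-\vartheta)\|e\|_\infty$. The second shows that $y$ lies in $(I-\vartheta P)S$, a subspace on which $\Phi^\top\Xi$ is injective.

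Hence $|h(\theta)-h(\theta')|\ge\alpha|\theta-\theta'|$ for some constant $\alpha>0$. The map $h$ is thus injective with closed range, and it is open by invariance of domain. So it is a homeomorphism of $\mathbb R^d$, and the claim follows from $f=|h|_*^2$. ∎

## 5 Confidence regions of bounded size

The regions in Theorem 4.2 may be large. We now determine how large they must be to create a trap. Throughout this section, instances are on-policy and regions are proper. An instance has *$\chi^2$-radius at most $\kappa$* if every $x\in U_i$ vanishes outside the support of $p_i$ and satisfies $\sum_jx_j^2/p_{ij}\le\kappa^2$.

### 5.1 Below the threshold

**Theorem 5.1.** *Let $\vartheta^2(1+\kappa^2)\le1$, and put*
$$\alpha=\max\Big\{1-\vartheta\sqrt{1+\kappa^2},\ \tfrac12(1-\vartheta)^2\min_i\xi_i\Big\}.$$
*For every instance of $\chi^2$-radius at most $\kappa$, every $\theta$ and every $s\in[0,1]$,*
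$$f(\theta+s\,w(\theta))\le\big(1-2\alpha s(1-s)\big)f(\theta). \tag{5}$$
*The loss has exactly one local minimum, and its value is zero.*

*Proof.* Let $Q$ be as in Lemma 2.4, let $e\in\mathbb R^n$, and put $y=e-\vartheta Qe$. By Cauchy–Schwarz,
$$(q_i^\top e)^2\le(1+\kappa^2)\sum_jp_{ij}e_j^2 .$$
Averaging over the stationary distribution gives $\|\vartheta Qe\|_\xi\le\vartheta\sqrt{1+\kappa^2}\,\|e\|_\xi\le\|e\|_\xi$. It follows that
$$\langle e,y\rangle_\xi\ge\big(1-\vartheta\sqrt{1+\kappa^2}\big)\|e\|_\xi^2\qquad\text{and}\qquad\langle e,y\rangle_\xi\ge\tfrac12\|y\|_\xi^2 .$$
Since $\|y\|_\infty\ge(1-\vartheta)\|e\|_\infty$, we obtain $\langle e,y\rangle_\xi\ge\alpha\|e\|_\xi^2$.

Now take $e=\Phi w(\theta)$, so that $\|e\|_\xi^2=f(\theta)$. For a suitable $Q$ we have $h(\theta+sw)=h(\theta)-s\Phi^\top\Xi y$. As $|\Phi^\top\Xi y|_*=\|\Pi y\|_\xi\le\|y\|_\xi$,
$$f(\theta+sw)\le f(\theta)-2s\langle e,y\rangle_\xi+s^2\|y\|_\xi^2\le f(\theta)-2s(1-s)\langle e,y\rangle_\xi .$$
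This proves (5), so every local minimum is a zero.

Iterating (5) with $s=1/2$ gives geometrically decreasing steps, so the iterates converge to a zero. That zero is unique because
$$(\theta-\theta')^\top\big(h(\theta)-h(\theta')\big)\le-\alpha\|\Phi(\theta-\theta')\|_\xi^2 .\qquad∎$$

The on-policy form of the dominance assumption in [4] and [1, Assumption 4.1] requires $\vartheta q_j\le p_{ij}$ for all $q\in p_i+U_i$. It implies $\vartheta(1+\kappa^2)\le1$, so Theorem 5.1 includes that case. The theorem also covers $\chi^2$ balls, which can violate dominance at every positive radius [7].

### 5.2 Above the threshold

**Theorem 5.2.** *Fix $\vartheta$ and $\kappa$ with $\vartheta^2(1+\kappa^2)>1$, and consider instances of $\chi^2$-radius at most $\kappa$.*

1. *For every $d\ge2$, some instance with two shapes has $2^{d-1}-1$ strict local minima that are not global.*

*If $\vartheta$ is rational and regions are given as affine images of cubes, the following also hold.*

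2. *For some $\delta=\delta(\vartheta,\kappa)>0$, it is NP-hard to approximate $\min f$ within additive error $\delta$, even with two shapes and costs in $\{0,1\}$.*
3. *It is NP-hard to decide whether $f$ has a zero, even if every region is a segment or a point.*

*Proof.* Choose rational numbers $\rho$ and $\varepsilon$ with
$$1/\vartheta<\rho\le\sqrt{1+\kappa^2},\qquad 0<\varepsilon\le\min(1,\kappa).$$
We specify features by giving the value $(\Phi\theta)(i)$ of each state. Unspecified costs are $0$ and unspecified regions are $\{0\}$. Each instance has a *hub* state of value $0$.

*Ladders.* A ladder for a coordinate $t$ of $\theta$ consists of rungs $0,\dots,L$ and is entered only at rung $0$. Rung $j$ has value $\rho^jt$. From rung $j<L$ the simulator climbs to rung $j+1$ with probability $\rho^{-2}$, and otherwise moves to the hub. Rung $L$ moves to the hub. Nature may raise each climbing probability to any number up to $1$. This region is a proper segment, and its $\chi^2$-radius is $\sqrt{\rho^2-1}\le\kappa$.

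Let rung $0$ have stationary mass $\nu$ and cost $c_0$. Then rung $j$ has mass $\nu\rho^{-2j}$. Apart from the cost, the residual $T\Phi\theta-\Phi\theta$ at rung $j<L$ is $\rho^j(\vartheta\rho-1)t$ for $t\ge0$ and $\rho^j(\vartheta/\rho-1)t$ for $t\le0$. At rung $L$ it is $-\rho^Lt$.

The ladder therefore contributes $\nu(L+1)$ to the diagonal entry of $C$ for $t$. It contributes $\nu(c_0+\Lambda(t))$ to the $t$-coordinate of $h$, where
$$\Lambda(t)=\begin{cases}\big(L(\vartheta\rho-1)-1\big)\,t,&t\ge0,\\ \big(L(1-\vartheta/\rho)+1\big)\,|t|,&t\le0.\end{cases}$$
Since $\vartheta\rho>1$, we can fix $L$ so that $\Lambda(t)\ge3|t|$ for all $t$.

*Parts 1 and 2.* Let $\theta=(t,z)\in\mathbb R\times\mathbb R^m$, and let $Z\subseteq[-1,1]^m$ be a compact convex set containing $0$. The instance is as follows.

- The hub moves with equal probability to a ladder for $t$ with $c_0=1$, or to a *probe* of value $-t$.
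- The probe moves uniformly to one of $2m$ leaves, with values $\pm z_1,\dots,\pm z_m$. Every leaf returns to the hub.
- At the probe, nature may pick $y\in Z$ and give the leaf of value $\pm z_j$ probability $(1\pm\varepsilon y_j)/(2m)$.

The probe's region is proper and has $\chi^2$-radius at most $\varepsilon$. The instance has two shapes, namely a segment on the $t$-axis and $\{0\}\times Z$.

Rung $0$, the probe and the set of all leaves have the same mass $\nu$, which does not depend on $m$. The residual is $t+\vartheta\varepsilon\sigma_Z(z)/m$ at the probe and $\mp z_j$ at the leaves. Also $C=\nu\operatorname{diag}(L+2,\frac1m,\dots,\frac1m)$. Hence
$$\frac{f(t,z)}{\nu}=\frac{\big(1+\Lambda(t)-t-\vartheta\varepsilon\,\sigma_Z(z)/m\big)^2}{L+2}+\frac{|z|^2}{m}. \tag{6}$$

The function $\Lambda(t)-t$ has range $[0,\infty)$ and vanishes only at $0$. Minimizing (6) over $t$ therefore leaves $\min_{y\in Z}f_y(z)$, where
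$$f_y(z)=\frac{(1-\vartheta\varepsilon\,y^\top z/m)_+^2}{L+2}+\frac{|z|^2}{m}.$$
Put $\lambda_y=(L+2+\vartheta^2\varepsilon^2|y|^2/m)^{-1}$. The function $f_y$ is strictly convex, and its gradient vanishes at $z_y=\vartheta\varepsilon\lambda_y\,y$. There the expression in parentheses equals $(L+2)\lambda_y>0$, and $f_y(z_y)=\lambda_y$. Thus
$$\min f=\frac{\nu}{L+2+\vartheta^2\varepsilon^2\max_{y\in Z}|y|^2/m}. \tag{7}$$

For part 1, take $m=d-1$ and $Z=[-\frac12,1]^m$. For each vertex $y$, the point $z_y$ lies in the open orthant on which $\sigma_Z(z)=y^\top z$. By (6), the point $(0,z_y)$ is a strict local minimum of value $\nu\lambda_y$. Only $y=\mathbf 1$ attains (7).

For part 2, take a graph with vertex set $V$ and $m$ edges, orient the edges arbitrarily, and let
$$Z=\Big\{\big(\tfrac12(x_a-x_b)\big)_{\text{edges }(a,b)}:\ x\in[-1,1]^V\Big\}.$$
A convex function attains its maximum over a cube at a vertex. So $\max_Z|y|^2/m$ is the largest fraction of edges in a cut. This fraction is at least $1/2$, and it is NP-hard to approximate within any fixed factor greater than $16/17$ [20]. It is therefore NP-hard to approximate within some additive constant. The numbers $\nu,L,\vartheta,\varepsilon$ in (7) do not depend on the graph, which proves part 2.

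*Part 3.* We reduce from PARTITION: given positive rationals $a_1,\dots,a_m$ with sum $1$, decide whether some subset has sum $1/2$. Let $t^-<0<t^+$ be the two solutions of $\Lambda(t)=1$, and let $\theta=(t_0,\dots,t_m,z)$. The instance is as follows.

- The hub moves uniformly to a ladder for $t_0$ with $c_0=0$, or to one of two probes of values $t_0$ and $-t_0$.
- Each probe moves with equal probability to the hub or to a *junction* of value $z$. At the first probe only, nature may shift probability up to $\varepsilon/2$ in either direction. This region is proper and has $\chi^2$-radius $\varepsilon$.
- The junction has cost $-\vartheta(t^++t^-)/2$. With probability $a_l$ it moves to a ladder for $t_l$ with $c_0=-1$.

Up to positive factors, the coordinates of $h$ are
$$\Lambda(t_0)-2t_0+\tfrac12\vartheta\varepsilon|z|,\qquad \Lambda(t_l)-1\quad(1\le l\le m),\qquad \vartheta\Big(\sum_{l=1}^ma_lt_l-\frac{t^++t^-}2\Big)-z .$$
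The first vanishes exactly when $t_0=z=0$. The next $m$ vanish exactly when each $t_l$ lies in $\{t^-,t^+\}$. The last then vanishes exactly when the numbers $a_l$ with $t_l=t^+$ sum to $1/2$. ∎

Theorems 3.3, 5.1 and 5.2 together give the following classification.

**Corollary 5.3.** *Fix $k\ge1$, $\vartheta$ and $\kappa$. The on-policy instances with proper regions, $k$ shapes and $\chi^2$-radius at most $\kappa$ are all free of traps if and only if $k=1$ or $\vartheta^2(1+\kappa^2)\le1$.*

**Remark 5.4.** Both positive results depend on the projection in the loss. In the instance for part 2, delete the ladder and the coordinate $t$, and give the probe cost $-1$. The unprojected residual is then
$$\|T\Phi z-\Phi z\|_\xi^2=\tfrac13\Big[\big(1-\vartheta\varepsilon\,\sigma_Z(z)/m\big)^2+|z|^2/m\Big].$$
As in (7), its minimum is $\frac13\big(1+\vartheta^2\varepsilon^2\max_Z|y|^2/m\big)^{-1}$. Minimizing the unprojected robust Bellman residual is therefore NP-hard with a single shape and any fixed positive radius.
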